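# Bayesian Double Machine Learning Can Beat Least Squares Everywhere, and Ignorable Priors Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking the coefficients on control variables can bias an estimated causal effect so badly that least squares would have done better. This paper asks which priors are free of that danger in the Gaussian model of DiTraglia and Liu (2025). Under a regular ignorable prior, proper or improper, the posterior mean either equals least squares or, in all large samples, is worse at some parameter value. In contrast, Stein's harmonic prior on the *reduced form* outcome coefficients gives a closed-form posterior mean with strictly smaller mean-squared error than least squares at every parameter value. This holds exactly, for every design with $3\le p\le n-3$ controls, and no other power prior shares the property. Finally, with sufficiently many controls and observations, there is a *proper* prior whose posterior mean beats least squares everywhere and is admissible.

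## 1 Introduction

A researcher with one treatment and many controls can always run ordinary least squares (OLS) on all of them. The resulting estimate is unbiased but noisy. Shrinking the coefficients on the controls lowers the noise at the cost of a bias that Hahn et al. (2018) named *regularization-induced confounding* (RIC). Whether the exchange is worthwhile usually depends on parameters that the researcher does not know.

DiTraglia and Liu (2025), henceforth DL, respond by moving the prior. Their Bayesian Double Machine Learning (BDML) procedure shrinks the reduced form regressions of outcome and treatment on the controls, and reads the causal effect off the error covariance matrix. They support it with an asymptotic bias comparison, a Bernstein–von Mises theorem for $p=o(\sqrt n)$, and simulations. Two basic questions remain. Can any prior eliminate the danger of RIC in finite samples? And is the prior dependence created by the reduced form necessary for this?

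This paper answers both questions. We say that an estimator *dominates* OLS if its mean-squared error (MSE) is no larger at any parameter value and is smaller at some. There is no sparsity assumption and no bound on the strength of confounding.

Our first result is negative. Call a prior *ignorable* if, given the error variances, it makes the coefficients of the treatment equation independent of those of the structural outcome equation. Theorem 1 shows that, for any number of controls, every regular ignorable prior fails to dominate OLS once the sample is large. The prior on the controls can have any shape.

Our second result shows that BDML succeeds. Place Stein's harmonic prior on the reduced form outcome coefficients and a flat prior on the treatment coefficients. Theorem 2 gives the posterior mean in closed form and proves that it dominates OLS whenever $3\le p\le n-3$. The gain need not vanish when $p$ is proportional to $n$.

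Our third result concerns fully generative models, which require a proper prior. Theorem 3 constructs one whose posterior mean dominates OLS, provided that $p$ and then $n$ are large enough. This estimator is admissible, so nothing dominates it in turn.

The mechanism is a one-sided constraint. The variation in the outcome explained by each control is, on average, at least the reduced form error variance. That variance increases with the square of the causal effect, so the fit of the controls gives a noisy upper bound on the size of the effect. Stronger controls can only loosen this bound.

These results relate to the debate over whether Bayesians should model treatment assignment. Robins and Ritov (1997) show that likelihood-based methods which ignore it can fail to be uniformly consistent in nonparametric models. Linero (2021) shows that ignorable priors become dogmatic about selection bias as $p\to\infty$. Ray and van der Vaart (2020) use the propensity score in the prior to weaken the conditions for asymptotic efficiency. The separation proved here occurs in a parametric model, and its positive half is exact.

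They also relate to the decision theory of regression. Conditional on the treatment, OLS is admissible for a single coefficient. Brown (1990) found that averaging over random regressors with known mean destroys the admissibility of the intercept estimator. Spiess (2017) obtains dominance for a treatment effect when treatment is independent of Gaussian controls. These are the closest earlier results that we know of. Neither allows unknown confounding. Theorems 2 and 3 are counterparts, for a scalar causal effect, of the normal-means theorems of Stein (1981) and Strawderman (1971). The one-sided constraint is the one that Stein (1964) and Brewster and Zidek (1974) used to estimate a variance.

Section 2 sets out the model and Section 3 gives the negative results. Section 4 presents the dominating estimator. Section 5 studies the size of its gain, the choice of exponent, and proper priors. All proofs are in Appendix A.

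## 2 The Model

We observe an outcome $Y\in\mathbb R^n$, a treatment $D\in\mathbb R^n$ and controls $X$, where
$$Y=\alpha D+X\beta+\varepsilon,\qquad D=X\gamma+V. \tag{1}$$

**Assumption 1 (Sampling).** $X$ is a fixed $n\times p$ matrix of rank $p$, and $m\equiv n-p\ge3$. The errors $\varepsilon\sim N(0,\sigma^2I_n)$ and $V\sim N(0,\tau^2I_n)$ are independent. The parameters $(\alpha,\beta,\gamma,\sigma,\tau)$ are unknown and unrestricted.

We maintain this assumption throughout. Random controls are covered by conditioning on them. Controls that should not be shrunk, such as an intercept, can be projected out first.

The reduced form regression of $(Y,D)$ on $X$ has coefficients $B=(\delta,\gamma)$, where $\delta=\beta+\alpha\gamma$, and error covariance matrix
$$\Sigma=\begin{pmatrix}v&\alpha\tau^2\\ \alpha\tau^2&\tau^2\end{pmatrix},\qquad v\equiv\sigma^2+\alpha^2\tau^2 .$$
We orthonormalize the controls, so that $X'X=I_p$, and state all priors in these coordinates. Write $\rho=\alpha\tau/\sqrt v$ for the error correlation and $\lambda=\|\delta\|^2/v$.

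The sufficient statistics are $y=X'Y$, $d=X'D$ and $S=(Y,D)'(I_n-XX')(Y,D)$. The matrix $S$ is Wishart$(m,\Sigma)$ and is independent of $(y,d)$. Define
$$Q=\|y\|^2,\qquad s=S_{22},\qquad a=S_{12}/s,\qquad e=S_{11}-a^2s .$$
Then $a$ is the OLS estimator of $\alpha$. We have $Q\sim v\chi^2_p(\lambda)$, $s\sim\tau^2\chi^2_m$ and $a\mid s\sim N(\alpha,\sigma^2/s)$, while $e\sim\sigma^2\chi^2_{m-1}$ is independent of $(a,s)$. We judge an estimator by its relative risk
$$\mathrm{RR}(\hat\alpha)=\frac{\mathbb E(\hat\alpha-\alpha)^2}{\mathbb E(a-\alpha)^2}=\frac{(m-2)\tau^2}{\sigma^2}\,\mathbb E(\hat\alpha-\alpha)^2 .$$

Let $\vartheta=(\alpha,\sigma,\tau)$. A prior with a density in $\vartheta$ can be written as $\pi(dB\mid\vartheta)\,d\alpha\,d\sigma\,d\tau/(\sigma\tau)$, where the kernel $\pi$ need not be normalized. It affects the posterior for $\vartheta$ only through the weight
$$w(\vartheta)=\int f(y,d\mid B,\Sigma)\,\pi(dB\mid\vartheta), \tag{2}$$
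in which $f$ is the density of $(y,d)$.

## 3 Regularization-Induced Confounding

A prior is **ignorable** if, in structural coordinates, its kernel factors as $\pi_Y(d\beta\mid\alpha,\sigma,\tau)\,\pi_D(d\gamma\mid\sigma,\tau)$. This includes the usual case in which $(\alpha,\beta,\sigma)$ is independent of $(\gamma,\tau)$. It also lets every coefficient be scaled by either error variance. For such a prior,
$$w(\vartheta)=M_Y(\alpha,\,y-\alpha d,\,\sigma,\tau)\,M_D(d,\sigma,\tau),$$
where $M_Y(\alpha,\cdot,\sigma,\tau)$ is the convolution of $\pi_Y$ with the $N(0,\sigma^2I_p)$ density, and $M_D(\cdot,\sigma,\tau)$ is the convolution of $\pi_D$ with the $N(0,\tau^2I_p)$ density.

**Assumption 2 (Regular prior).** $M_Y$ and $M_D$ are finite, positive and continuously differentiable. For some value $m_0$ of $m$, and all data with $S$ positive definite, the posterior is proper and gives $\alpha$ a finite mean.

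Convolution supplies the smoothness in the coefficients. Normal, Laplace, horseshoe and spike-and-slab priors on $\beta$ and $\gamma$ all qualify when combined, for example, with a flat prior on $\alpha$ and inverse-gamma priors on the variances.

**Theorem 1 (Ignorable priors cannot dominate).** *Fix $p\ge1$ and an ignorable prior satisfying Assumption 2. Suppose that, for infinitely many $n$, the posterior mean of $\alpha$ has $\mathrm{RR}\le1$ at every parameter value. Then $w$ does not depend on $\alpha$, and the posterior mean equals OLS.*

The proof shows that $\sqrt{M_Y}$ must be concave, in an averaged sense, along the direction $(1,-d)$. An ignorable prior has to meet this requirement in every direction at once, which forces it to be flat.

Dropping ignorability is necessary, but it is not sufficient. The next result holds at every sample size, and part (ii) covers the conjugate prior analyzed by DL.

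**Proposition 1 (Unbounded relative risk).** *The supremum of $\mathrm{RR}$ over the parameter space is infinite for the posterior mean under*

*(i) any proper prior that makes $(\alpha,\beta,\sigma)$ independent of $(\gamma,\tau)$;*

*(ii) any proper prior on $B$ combined with an independent inverse-Wishart prior on $\Sigma$.*

## 4 BDML with Stein's Prior

Like DL, we place independent priors on $\Sigma$, $\delta$ and $\gamma$. For $p\ge3$ and $\nu_0\ge2$, take the density
$$\pi(\Sigma,\delta,\gamma)\ \propto\ \sigma^{-2}|\Sigma|^{-(\nu_0+3)/2}\,\|\delta\|^{-(p-2)} . \tag{3}$$
The prior on $\Sigma$ is an inverse-Wishart with zero scale matrix, multiplied by $\sigma^{-2}$. It is flat in $\alpha$. The last factor is Stein's harmonic prior, which reads $\|X\delta\|^{-(p-2)}$ in the original coordinates. The posterior mean can be computed without simulation.

**Algorithm 1 (Harmonic BDML).** Set $q=p-2$ and $\nu=m+\nu_0$.

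1. Regress $Y$ on $X$ and record the uncentered R-squared, $R=Q/(Q+S_{11})$.
2. Regress $Y$ on $(D,X)$. Record the coefficient $a$ and the ratio $t=e/S_{11}$ of the two residual sums of squares.
3. Report
$$\hat\alpha_{\rm H}=\frac{a}{1+t\,\phi(R)},\qquad \phi(R)=\frac2\nu\cdot\frac{R^{q/2}(1-R)^{(\nu-1)/2}}{\int_0^R u^{q/2-1}(1-u)^{(\nu-3)/2}\,du}. \tag{4}$$

**Theorem 2 (Exact dominance).** *Let $3\le p\le n-3$ and $\nu_0\ge2$. Under (3), the posterior is proper and the posterior mean of $\alpha$ is $\hat\alpha_{\rm H}$. For every $X$ and every $(\alpha,\beta,\gamma,\sigma,\tau)$,*
$$\mathbb E(\hat\alpha_{\rm H}-\alpha)^2<\mathbb E(a-\alpha)^2 .$$

To see what the prior does, let $f_q$ and $F_q$ denote the $\chi^2_q$ density and distribution function. For a finite measure $\Pi$ on $(0,1]$, define
$$F(x)=\int x f_q(\eta x)\,\Pi(d\eta). \tag{5}$$
For any $0<q<p$, the power prior $\|\delta\|^{-q}$ is a mixture of $N(0,uI_p)$ densities with weight $u^{(p-q)/2-1}du$. With $\gamma$ flat, the substitution $\eta=v/(v+u)$ gives
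$$\int f(y,d\mid B,\Sigma)\,\|\delta\|^{-q}\,dB\ \propto\ Q^{-q/2}F(Q/v),\qquad \Pi(d\eta)=(1-\eta)^{(p-q)/2-1}d\eta. \tag{6}$$
When $q=p-2$, the measure $\Pi$ is uniform and $F=F_{p-2}$. Stein's prior therefore multiplies the flat-prior posterior by $F_{p-2}(Q/v)$, a smooth version of the constraint $\sigma^2+\alpha^2\tau^2\le Q/(p-2)$.

**Remark 1 (The role of the reduced form).** In structural coordinates, (3) contains the factor $\|\beta+\alpha\gamma\|^{-(p-2)}$. Replacing it by $\|\beta\|^{-(p-2)}$ gives a regular ignorable prior, to which Theorem 1 applies. The same shrinkage prior succeeds on the reduced form and fails on the structural equation.

**Remark 2 (Shrinkage target).** The estimator shrinks toward zero. To shrink toward a prior guess $\alpha_0$, apply Algorithm 1 to $Y-\alpha_0D$ and add $\alpha_0$. Dominance holds however wrong the guess is.

## 5 Asymptotic Properties

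### 5.1 The Size of the Gain

With many controls that jointly explain little of the outcome, the improvement is of first order. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Z\sim N(0,1)$.

**Proposition 2 (Gain with many controls).** *Fix $\Sigma$ and let $p/n\to\kappa\in(0,1)$. Suppose that $\sqrt{\kappa m/2}\,(\lambda/p+\nu_0/m)\to\mu\in(0,\infty)$, where $\lambda$ and $\nu_0\ge2$ may depend on $n$. Then, for any sequence of values of $\gamma$,*
$$\limsup_{n\to\infty}\mathrm{RR}(\hat\alpha_{\rm H})\le1-2\kappa\rho^2(1-\rho^2)\,\mu\,\mathbb E\left[\frac{\varphi(Z+\mu)}{\Phi(Z+\mu)}\right].$$

The function of $\mu$ in this bound is the gain of Katz's (1961) estimator of a nonnegative normal mean. It is about $0.41$ at $\mu=1$. With $\rho^2=1/2$ and $p=n/2$, this is a reduction in MSE of about ten percent.

### 5.2 Prior Properties

Our remaining results use a second-order risk expansion of the kind studied by Brown (1979) and Ghosh and Sinha (1981). Its remainder is controlled over the whole parameter space, so it can establish exact dominance at finite $n$.

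For $F$ as in (5) and $r\in[0,1]$, put
$$h=xF'/F,\qquad U_r=-(1-r)h+r\,(h+2xh'+h^2).$$

**Lemma 1 (Uniform risk expansion).** *Fix $p$, $q>0$ and $c>0$. Suppose that $\Pi$ has a smooth density near zero, proportional to $1-b\eta+O(\eta^2)$. Suppose also that, as a function of $\vartheta$,*
$$w(\vartheta)\propto w_1(\sigma)\,w_2(\tau)\,F(cQ/v),$$
*where $\log w_1$ and $\log w_2$ are Lipschitz in $\log\sigma$ and $\log\tau$, uniformly in $(y,d)$. Then $U_r(x)=-bq/x+O(x^{-2})$ as $x\to\infty$. Moreover, as $m\to\infty$, the posterior mean satisfies*
$$\mathrm{RR}-1=\frac{4(1-\rho^2)}{m}\left\{\mathbb E\,U_{\rho^2}(cx)+O\!\left(\frac{m^{-1/2}}{1+\lambda}\right)\right\},\qquad x\sim\chi^2_p(\lambda),$$
*uniformly over all parameter values.*

For estimating a vector of normal means, every power prior with $0<q\le p-2$ improves on least squares (Stein, 1981). The causal problem is more rigid.

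**Proposition 3 (Only the harmonic exponent works).** *Fix $p\ge3$ and $\nu_0$. Replace the last factor of (3) by $\|\delta\|^{-q}$, where $0<q<p$ and $q\ne p-2$. Then there is a parameter value at which the posterior mean has $\mathrm{RR}>1$ for all large $n$.*

### 5.3 A Proper Prior

By Proposition 1, a proper prior that dominates OLS cannot take either of the two standard forms. The following hierarchy ties the scale of $B$ to $\Sigma$. Fix $c\in(0,1)$ and set
$$q=p+2,\qquad \Pi(d\eta)=(1-\eta/2)\,d\eta+\frac{16}{q}\times(\text{unit mass at }\eta=1). \tag{7}$$

**Algorithm 2 (A draw from the proper prior).**

1. Draw $\log\sigma$ and $\log\tau$ independently from the density $\tfrac32e^{-3|u|}$.
2. Draw $\alpha$ from the centered Cauchy distribution with scale $\sigma/\tau$.
3. Independently draw $\eta_1$ from $\Pi$, normalized, and $\eta_2$ from the uniform distribution on $(0,1)$.
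4. Draw $(\delta_j,\gamma_j)$, $j=1,\dots,p$, independently from $N(0,\Psi-\Sigma)$, where
$$\Psi=\mathrm{diag}\left(\frac{v}{c\,\eta_1},\ \frac{\tau^2}{(1-c)\,\eta_2}\right).$$

The matrix $\Psi-\Sigma$ is positive definite, because its diagonal entries are positive and their product is at least $v\tau^2>\Sigma_{12}^2$.

**Theorem 3 (A proper prior that dominates).** *There is a $p_0$ with the following property. For each $p\ge p_0$ there are $c\in(0,1)$ and $n_0$ such that, for every $n\ge n_0$ and every $X$, the posterior mean of $\alpha$ under Algorithm 2 has $\mathrm{RR}<1$ at every parameter value. This estimator is admissible under squared error loss.*

**Remark 3 (Scope).** Theorem 3 is an existence result. We have not optimized $p_0$, the threshold $n_0$ depends on $p$, and the relative gain is of order $1/n$ for fixed $p$. Theorem 1 also holds $p$ fixed, whereas Theorem 2 covers all $3\le p\le n-3$. All of our results concern point estimation with Gaussian, homoskedastic errors. We make no claim about binary treatments or the coverage of credible intervals.

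## References

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brewster, J. F., Zidek, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* 2, 21–38.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.* 18, 471–493.

DiTraglia, F. J., Liu, L. (2025). Bayesian double machine learning for causal inference. arXiv:2508.12688.

Ghosh, J. K., Sinha, B. K. (1981). A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.* 9, 1334–1338.

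Hahn, P. R., Carvalho, C. M., Puelz, D., He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13, 163–182.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* 67, 285–288.

Katz, M. W. (1961). Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.* 32, 136–142.

Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.

Ray, K., van der Vaart, A. (2020). Semiparametric Bayesian causal inference. *Ann. Statist.* 48, 2999–3020.

Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

Stein, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* 16, 155–160.

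Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.

## Appendix A: Proofs

We use the normal and chi-squared integration by parts formulas. For a suitably integrable smooth function $\psi$ of $(a,s,e,y,d)$,
$$\mathbb E[(a-\alpha)\psi]=\sigma^2\,\mathbb E[s^{-1}\partial_a\psi],\qquad \mathbb E[e\psi]=\sigma^2\,\mathbb E[(m-1)\psi+2e\,\partial_e\psi]. \tag{A.1}$$

The likelihood of $S$ is proportional to
$$(\sigma\tau)^{-m}\exp\left\{-\frac{e+s(a-\alpha)^2}{2\sigma^2}-\frac{s}{2\tau^2}\right\}.$$
Normalized against $d\alpha\,d\sigma\,d\tau/(\sigma\tau)$, it is the law of $\tilde\vartheta=(\tilde\alpha,\tilde\sigma,\tilde\tau)$, where
$$\tilde\sigma^2=e/\chi^2_{m-1},\qquad\tilde\tau^2=s/\chi^2_m,\qquad\tilde\alpha=a+\tilde\sigma Z/\sqrt s \tag{A.2}$$
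and the three auxiliary variables are independent. Writing $\bar{\mathbb E}$ for expectation over them, the posterior mean satisfies
$$g\equiv\hat\alpha-a=\frac{\bar{\mathbb E}[(\tilde\alpha-a)\,w(\tilde\vartheta)]}{\bar{\mathbb E}[w(\tilde\vartheta)]}. \tag{A.3}$$

### Proof of Theorem 1

Fix $(\gamma,\sigma,\tau)$. Let $\ell(\alpha,z)=\log M_Y(\alpha,z,\sigma,\tau)$. For functions on $\mathbb R\times\mathbb R^p$, define the operator $\mathcal D=\partial_\alpha-d'\nabla$, where $\nabla$ acts on the second argument. Note that $z=y-\alpha d$ is $N(\beta,\sigma^2I_p)$ and is independent of $d$.

*Step 1: the limit of the estimator.* Realize all sample sizes on one probability space, with $(y,d)$ common to all of them and $S/m\to\Sigma$ almost surely. We claim that
$$G_m\equiv\frac{m\tau^2}{\sigma^2}\,g\ \longrightarrow\ \partial_\alpha\log w(\vartheta)=\mathcal D\ell(\alpha,z)\quad\text{almost surely}. \tag{A.4}$$

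Take a small box centered at $(a,\sigma,\tau)$, and let $L_m$ be the likelihood of $S$ divided by its maximum. Off the box, $L_m^{1-m_0/m}$ is exponentially small in $m$. For large $m$, the remaining factor $L_m^{m_0/m}$ is at most a constant times the likelihood with $m_0$ degrees of freedom and data $m_0\Sigma/2$. By Assumption 2, the complement of the box therefore contributes an exponentially small amount to both integrals in (A.3).

On the box, (A.2) is symmetric in $\tilde\alpha-a$, so we may subtract $w(a,\tilde\sigma,\tilde\tau)$ from $w(\tilde\vartheta)$ in the numerator. Apply the mean value theorem, use $m\bar{\mathbb E}(\tilde\alpha-a)^2\to\sigma^2/\tau^2$, and then shrink the box. This proves (A.4).

*Step 2: an integrated risk inequality.* Let $u(\alpha,\beta)$ be smooth and compactly supported. Integrals below are over $(\alpha,\beta)$. As a function of $(\alpha,\beta)$, the density $f$ of the data satisfies $\mathcal Df=\sigma^{-2}s(a-\alpha)f$. Integration by parts in the parameter gives
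$$\int\mathbb E[(a-\alpha)g]\,u^2=-2\sigma^2\int\mathbb E[s^{-1}g\,u\,\mathcal Du].$$
Fubini's theorem applies for $m\ge5$, because $\mathrm{RR}\le1$ bounds $\mathbb Eg^2$. The condition $\mathrm{RR}\le1$ says that $\mathbb E[g^2+2(a-\alpha)g]\le0$. Hence
$$\int\mathbb E[(G_mu)^2]\le4\int\mathbb E\Big[G_mu\cdot\frac{m\tau^2}{s}\mathcal Du\Big].$$

The second factor on the right converges in $L^2$ to $\mathcal Du$. By Cauchy–Schwarz, $G_mu$ is bounded in $L^2$ along the given sample sizes, so it converges weakly to its almost sure limit. Fatou's lemma then yields
$$\int\mathbb E[(\mathcal D\ell)^2]\,u^2\le4\int\mathbb E[\mathcal D\ell\cdot u\,\mathcal Du]<\infty. \tag{A.5}$$

*Step 3: varying $\gamma$.* By ignorability, $\ell$ does not involve $d$. When $\gamma=0$ we have $\mathbb E(\mathcal D\ell)^2=\mathbb E(\partial_\alpha\ell)^2+\tau^2\mathbb E\|\nabla\ell\|^2$, so each first derivative of $\ell$ is square integrable against $u^2$. Both sides of (A.5) are thus quadratic polynomials in $\gamma$.

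Send $\gamma$ to infinity along the $j$th axis and compare leading coefficients. This gives $\int\mathbb E(\partial_j\ell)^2u^2\le4\int\mathbb E[\partial_j\ell]\,u\,\partial_ju$, and by Cauchy–Schwarz
$$\int\mathbb E(\partial_j\ell)^2\,u^2\le16\int(\partial_ju)^2. \tag{A.6}$$

We finish with the cutoff argument of Blyth (1951) and Brown (1971). Let $u$ be a product of bump functions that equals one on a given centered cube, and stretch it by a factor $T$ in coordinate $j$ alone. The right side of (A.6) is $O(1/T)$. Thus $\mathbb E(\partial_j\ell)^2$ vanishes almost everywhere on every cube, and $\partial_j\ell\equiv0$ by continuity.

Since $\nabla\ell\equiv0$, inequality (A.5) at $\gamma=0$ gives (A.6) with $\partial_\alpha$ in place of $\partial_j$. Hence $\partial_\alpha\ell\equiv0$ as well. As $(\sigma,\tau)$ was arbitrary, $w$ is free of $\alpha$, and (A.3) gives $g=0$. ∎

### Proof of Proposition 1

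(i) Take $\beta=\gamma=0$, $\sigma=1$ and $\alpha=A/\tau$. Then $D=\tau D_0$ and $Y=AD_0+\varepsilon$, where the law of $(Y,D_0)$ is free of $\tau$. Let $a_0,s_0,e$ be computed from $(Y,D_0)$.

The posterior for $(\tilde\alpha,\tilde\beta,\tilde\sigma)$ is the prior reweighted by
$$L=\tilde\sigma^{-n}\exp\left\{-\frac{\|Y-\tau\tilde\alpha D_0-X\tilde\beta\|^2}{2\tilde\sigma^2}\right\}\le C\{e+s_0(\tau\tilde\alpha-a_0)^2\}^{-n/2}.$$
Both $L$ and $|\tau\tilde\alpha|L$ are bounded, and $L$ has a positive pointwise limit as $\tau\to0$. Dominated convergence gives $\tau\hat\alpha\to0$. By Fatou's lemma $\liminf\mathrm{RR}\ge(m-2)A^2$, and $A$ is arbitrary.

(ii) Let the prior on $\Sigma$ be inverse-Wishart$(\nu_0,\Sigma_0)$. Multiply the data $W=(Y,D)$ by $T$. This changes neither $\alpha$ nor the MSE of OLS. Put
$$A=\Sigma_0/T^2+(W-X\tilde B/T)'(W-X\tilde B/T)\succeq S .$$
Given $\tilde B$, the posterior mean of $\alpha$ is $A_{12}/A_{22}$. The posterior for $\tilde B$ is its prior reweighted by $|A|^{-(n+\nu_0)/2}$.

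Since $|A_{12}/A_{22}|\le|A|/\lambda_{\min}(S)^2$, dominated convergence gives $\hat\alpha\to D'Y/D'D$ as $T\to\infty$. The error of this limit is $D'(X\beta+\varepsilon)/D'D$, whose second moment is unbounded in $\beta$. Fatou's lemma completes the proof. ∎

### Proof of Theorem 2

*Step 1: the posterior mean.* Let $\Lambda=\Sigma^{-1}$, so that $\Lambda_{11}=\sigma^{-2}$ and $\Lambda_{12}=-\alpha\sigma^{-2}$. By (6), the posterior for $\Sigma$ is the inverse-Wishart$(\nu,S)$ law reweighted by $\Lambda_{11}F_q(Q/v)$. It is proper, and
$$\hat\alpha=-\mathbb E_*[\Lambda_{12}]\big/\mathbb E_*[\Lambda_{11}],$$
where $\mathbb E_*$ refers to the inverse-Wishart law reweighted by $F_q(Q/v)$ alone.

Under the unweighted law, $\Lambda$ has mean $\nu S^{-1}$. Also $\chi\equiv S_{11}/v$ is $\chi^2_{\nu-1}$ and is independent of $\Lambda-\mathrm{diag}(1/v,0)$. Reweighting therefore changes only the mean of $1/v$.

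Put $z=Q/S_{11}=R/(1-R)$ and $\Gamma(z)=\mathbb EF_q(z\chi)=P(\chi^2_q/\chi^2_{\nu-1}\le z)$. Then $\Gamma$ is the Beta$(q/2,(\nu-1)/2)$ distribution function at $R$. Chi-squared integration by parts gives
$$\mathbb E_*[\chi]-(\nu-1)=2z\Gamma'(z)/\Gamma(z)=\nu\phi. \tag{A.7}$$
Since $(S^{-1})_{11}=1/e$ and $(S^{-1})_{12}=-a/e$,
$$\hat\alpha=\frac{\nu a/e}{\nu/e+\nu\phi/S_{11}}=\frac a{1+t\phi}.$$

The function $\phi$ is positive and bounded on $(0,1)$. By (4), its elasticity $\xi\equiv-d\log\phi/d\log z$ satisfies
$$2\xi=\nu\phi-(p-2)+(n+\nu_0-3)R, \tag{A.8}$$
so $\xi$ is bounded too.

*Step 2: an expression for the risk.* Define
$$K=t\phi,\qquad k=\frac K{1+K},\qquad H=\frac{(1-t)K}{s(1+K)^2},$$
so that $\hat\alpha_{\rm H}=a-ak$. The difference in MSE from OLS is $\mathbb E[-2(a-\alpha)ak+a^2k^2]$. From $S_{11}=e+a^2s$ we obtain
$$a\,\partial_a\log K=2(1-t)(\xi-1),\qquad e\,\partial_e\log K=1+t(\xi-1).$$
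We also have $d\log k=d\log K/(1+K)$, $k/s=H(1+K)/(1-t)$ and $a^2k^2/e=H\phi$.

Apply (A.1) to $ak$ and to $a^2k^2/e$. All terms are integrable because $\phi$ and $\xi$ are bounded and $m\ge3$. The results are
$$\mathbb E[(a-\alpha)ak]=\sigma^2\,\mathbb E\left[H\left\{\frac{1+K}{1-t}+2(\xi-1)\right\}\right],$$
$$\mathbb E[a^2k^2]=\sigma^2\,\mathbb E\left[H\left\{(m-3)\phi+\frac{4\phi+4K(\xi-1)}{1+K}\right\}\right].$$
Consequently $\mathrm{RR}-1=(m-2)\tau^2\,\mathbb E[H\mathcal B]$, where
$$\mathcal B=-\frac{2(1+K)}{1-t}+(m-3)\phi+\frac{4(1+\phi-\xi)}{1+K}.$$

*Step 3: the one-sided constraint.* The quantity $\mathcal B$ is not always negative. In the spirit of Hartigan (2004), we offset it by a second integration by parts. This one is carried out in the *reverse* regression of treatment on outcome, and it is here that the randomness of $D$ matters.

Write $Q\mid J\sim v\chi^2_{p+2J}$, where $J$ is Poisson with mean $\lambda/2$. Let $\hat b=S_{12}/S_{11}$ and $s_0=s-\hat b^2S_{11}$, so that $t=s_0/s$. Given $S_{11}$, the slope $\hat b$ is normal with variance proportional to $1/S_{11}$, and $s_0$ is independent of both. Conditional on $(\hat b,s_0,J)$, the pair $(\log Q,\log S_{11})$ therefore has density
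$$f\propto Q^{p/2+J}S_{11}^{(m+1)/2}\exp\left\{-\frac{Q+S_{11}}{2v}-c_0S_{11}\right\}$$
for some $c_0\ge0$ that depends on $\hat b$.

Consider the vector field
$$\mathcal L=(1-R)\frac{\partial}{\partial\log Q}-R\frac{\partial}{\partial\log S_{11}}.$$
It has zero divergence, it annihilates $Q+S_{11}$, and $\mathcal L\log z=1$. It follows that
$$2\mathcal L\log f\ge p-(n+1)R+2J(1-R).$$
With $(\hat b,s_0)$ held fixed,
$$\mathcal L\log s=-R(1-t),\qquad\mathcal L\log(1-t)=-Rt,\qquad\mathcal L\log K=R(1-t)-\xi,$$
and therefore
$$\mathcal L\log H=\xi-Rt+\frac{2\{R(1-t)-\xi\}}{1+K}.$$

Now $H\le1/s\le1/s_0$, the function $\mathcal L\log H$ is bounded, and $f$ decays at least exponentially in these coordinates. Hence $\int\mathcal L(Hf)=0$. Averaging over $(\hat b,s_0,J)$ gives
$$\mathbb E[H\{\mathcal C+2J(1-R)\}]\le0, \tag{A.9}$$
where
$$\mathcal C=p-(n+1+2t)R+2\xi+\frac{4\{R(1-t)-\xi\}}{1+K}.$$

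*Step 4: comparison.* The terms in $\xi/(1+K)$ cancel from the difference:
$$\mathcal B-\mathcal C=-\frac{2(1+K)}{1-t}+\frac{4\{1+\phi-R(1-t)\}}{1+K}+(m-3)\phi-p+(n+1+2t)R-2\xi .$$
The first two terms strictly increase when $K>0$ is replaced by zero. Making this replacement and substituting (A.8),
$$\mathcal B-\mathcal C<\left\{(6t-2)R-\frac{2t}{1-t}\right\}-(\nu_0-2)R-(\nu_0-1)\phi .$$
The term in braces is linear in $R$ and nonpositive at $R=0$. It is also negative at $R=1$, since $(6t-2)(1-t)-2t=-6t^2+6t-2<0$. Combining this with (A.9) and $H>0$ almost surely,
$$1-\mathrm{RR}>(m-2)\tau^2\,\mathbb E\big[H\{(\nu_0-2)R+2J(1-R)\}\big]\ge0. \tag{A.10}$$
∎

### Proof of Proposition 2

Let $\varsigma=\sqrt{2/(\kappa m)}$. The hypothesis implies that $\lambda$ and $\nu_0$ are $O(\sqrt n)$. By the central limit theorem,
$$Z_n\equiv\frac{\log(Q/S_{11})-\log\{q/(\nu-1)\}}{\varsigma}\ \overset d\to\ Z+\mu .$$

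By (A.7), $\nu\varsigma\phi/2$ is the ratio of density to distribution function, evaluated at $Z_n$, of $\log(\chi^2_q/\chi^2_{\nu-1})$ standardized in the same way. Stirling's formula shows that this ratio converges locally uniformly to $\varphi/\Phi$. Therefore
$$\sqrt m\,\phi\ \overset d\to\ \sqrt{2\kappa}\,(\varphi/\Phi)(Z+\mu).$$

In probability, $R\to\kappa$, $t\to1-\rho^2$, $s/m\to\tau^2$ and $K\to0$. Since $2J=\lambda+o_p(\sqrt n)$, we also have
$$m^{-1/2}\{(\nu_0-2)R+2J(1-R)\}\to\sqrt{2\kappa}\,\mu .$$
The integrand in (A.10) is nonnegative, so Fatou's lemma gives the result. ∎

### Proof of Lemma 1

The function $h$ is smooth on $[0,\infty)$. Watson's lemma, applied to (5) and its derivatives, gives $F\propto1-bq/x+O(x^{-2})$ and allows this expansion to be differentiated term by term. This proves the claim about $U_r$, and shows that
$$|(x\partial_x)^jh(x)|\le C/(1+x),\qquad j=0,1,2. \tag{A.11}$$
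Below, $C$ denotes constants that do not depend on the parameters, the data or $m$.

Condition on $(y,d)$. Rescaling $Y$ and $D$ preserves the hypotheses and their Lipschitz constants, so we may take the true $\sigma$ and $\tau$ to equal one. Let $G=\partial_\alpha\log w$. At a general $\vartheta$,
$$G=-2\tau v^{-1/2}\rho\,h,\qquad\partial_\alpha G=\tau^2v^{-1}\{-2h+4\rho^2(h+xh')\}, \tag{A.12}$$
with $h$ and $xh'$ evaluated at $cQ/v$.

Write $\langle\cdot\rangle$ for posterior expectation. Integrating by parts in $Z$ in (A.3), and then differentiating in $a$,
$$sg=\langle\tilde\sigma^2G\rangle,\qquad s\,\partial_ag=\langle\tilde\sigma^2(\partial_\alpha G+G^2)\rangle-\langle\tilde\sigma^2G\rangle\langle G\rangle. \tag{A.13}$$

We compare these averages with their values at the true $\vartheta$. Put $\omega=1/(1+Q/v)$ and
$$\Delta=|\tilde\alpha-\alpha|+|\log\tilde\sigma|+|\log\tilde\tau|,\qquad N=(1+|\tilde\alpha-\alpha|)\exp(|\log\tilde\sigma|+|\log\tilde\tau|).$$
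Join $\vartheta$ to $\tilde\vartheta$ by a segment in the coordinates $(\alpha,\log\sigma,\log\tau)$. Along it, each of $\sigma$, $\tau$ and $\sqrt v$ stays within a factor $N$ of its true value. Since $h$ is bounded,
$$N^{-C}\le w(\tilde\vartheta)/w(\vartheta)\le N^C .$$

The derivatives of $\rho$ and $\log v$ in $\log\sigma$ and $\log\tau$ are bounded. Their derivatives in $\alpha$ are at most $C\tau/\sigma$ in absolute value. By (A.11), (A.12) and the mean value theorem:

- $G$ and $\sigma^2G$ change along the segment by at most $C\omega v^{-1/2}\Delta N^C$;
- $\sigma^2(\partial_\alpha G+G^2)$ changes by at most $C\omega v^{-1}\Delta N^C$.

By Jensen's inequality, the posterior mean of $\Delta N^C$ is at most $T\equiv\bar{\mathbb E}[\Delta N^{2C}]\,\bar{\mathbb E}[N^C]$. By (A.2), the law of $T$ is free of the parameters, and its $L^j$ norm is $O(m^{-1/2})$ for each fixed $j$.

At the true parameter value, $2\partial_\alpha G+G^2=4v^{-1}U_{\rho^2}(cQ/v)$. Substituting in (A.13),
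$$2s\,\partial_ag+(sg)^2=\frac4v\Big\{U_{\rho^2}(cQ/v)+O\big(\omega(T+T^2)\big)\Big\}.$$
By (A.1), the difference in MSE from OLS is the expectation of $s^{-2}$ times this expression. The lemma now follows from $m^2/s^2=1+O(m^{-1/2})$ in $L^2$, together with $1/v=1-\rho^2$, $|U_{\rho^2}(cQ/v)|\le C\omega$ and $\mathbb E\omega\le C/(1+\lambda)$. ∎

### Proof of Proposition 3

By (6), Lemma 1 applies with $c=1$ and $b=(p-2-q)/2$. It suffices to find $\lambda$ and $r<1$ for which $\mathbb EU_r(x)>0$. If $q>p-2$ then $b<0$, and any sufficiently large $\lambda$ will do.

Suppose that $q<p-2$. Take $\lambda=0$, so that $x=\|y\|^2$ with $y\sim N(0,I_p)$. The function $M(y,v)=\|y\|^{-q}F(\|y\|^2/v)$ is a Gaussian convolution and solves the heat equation $\Delta_yM=2\partial_vM$. At $v=1$, the vector $u=\nabla\log M=(2h-q)y/x$ therefore satisfies
$$\operatorname{div}u+\|u\|^2=-2h. \tag{A.14}$$
Since $\mathbb E\operatorname{div}u=\mathbb E[y'u]=2\mathbb Eh-q$, taking expectations gives $q-4\mathbb Eh=\mathbb E\|u\|^2>0$.

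Multiplying (A.14) by $x$ gives
$$4xh'-(p-2)(q-2h)+(q-2h)^2+2xh=0.$$
Take expectations again and use $\mathbb E[xh]=\mathbb E[ph+2xh']$. The result is
$$4\,\mathbb EU_1(x)=(p-2-q)(q-4\mathbb Eh)>0 .$$
By continuity, $\mathbb EU_r(x)>0$ for $r$ close to one. ∎

### Proof of Theorem 3

*Step 1: the weight.* Given $(\vartheta,\eta_1,\eta_2)$, the pairs $(y_j,d_j)$ are independent $N(0,\Psi)$, and $\Psi$ is diagonal. The prior density of $\alpha$ is proportional to $\sigma\tau/v$. Hence $w$ has the form required by Lemma 1, with $q$ and $\Pi$ from (7), with $b=1/2$, and with
$$w_1=\sigma e^{-3|\log\sigma|},\qquad w_2=\tau^{1-p}e^{-3|\log\tau|}\int_0^1\eta^{p/2}\exp\left\{-\frac{(1-c)\eta\|d\|^2}{2\tau^2}\right\}d\eta .$$
The derivative in $\log\tau$ of the logarithm of this integral is twice the mean of a truncated Gamma$(p/2+1)$ variable. It lies in $[0,p+2]$, so the Lipschitz condition holds.

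*Step 2: for large $p$, $\mathbb EU_1(x)<0$ for every $\lambda$.* Put
$$f=xf_q(x),\qquad P=\frac qxF_{q+2}(x),\qquad l=\frac{17}2-\frac{8x}q,\qquad x_1=\frac{17q}{16}.$$
Then $xf'=(q-x)f/2$ and $xP'=f-P$, and $l$ changes sign at $x_1$. From (5) and (7),
$$F=F_q-\frac P2+\frac{16}qf,\qquad xF'=lf+\frac P2 .$$
Differentiating once more,
$$U_1=\frac fF\Big\{l(1+q-x)-\frac{16x}q+1\Big\}-\frac P{2F}-h^2. \tag{A.15}$$

Define $\psi=\max(l,0)f/(2F)\ge0$ and $\mathcal S=2x\psi'+(p-x)\psi$. Conditional on the Poisson variable $J$, integration by parts gives $\mathbb E[\mathcal S+2J\psi\mid J]=0$. Thus $\mathbb E\mathcal S\le0$, and so $\mathbb EU_1\le\mathbb E[U_1-\mathcal S]$.

For $x<x_1$ we have $h=2\psi+P/(2F)>0$ and
$$\mathcal S=\frac fF\Big\{l(q-x-1)-\frac{8x}q\Big\}-2h\psi .$$
Subtracting this from (A.15),
$$U_1-\mathcal S=\frac fF\Big(18-\frac{24x}q\Big)-\frac P{2F}(1+h),\qquad x<x_1. \tag{A.16}$$

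We always have $f/F\le q/16$. For large $q$ we also have $F\le2$, because $\max f=O(\sqrt q)$, and $P\ge q/(3x)$ for $x\ge q$, because $F_{q+2}(q)\to1/2$. By (A.16), the function $U_1-\mathcal S$ is then

- at most $2q$ on $(0,3q/4)$;
- negative on $[3q/4,x_1)$;
- at most $-1/13$ on $[q,x_1)$.

For $x>x_1$ we have $\mathcal S=0$, and (A.15) gives
$$FU_1\le\frac{8x^2f}q-\frac q{6x}.$$
This is negative for large $q$, because $x^3f$ decreases beyond $q+6$ and is exponentially small in $q$ at $x_1$. Altogether,
$$\mathbb EU_1\le2q\Pr(x<3q/4)-\tfrac1{13}\Pr(q\le x<x_1).$$

The $\chi^2_p(\lambda)$ density divided by the $\chi^2_p$ density is nondecreasing in $x$. The ratio of the first probability to the second is therefore largest at $\lambda=0$. There the first is exponentially small in $q$ and the second tends to $1/2$. This proves the claim for all $p$ beyond some $p_0$.

*Step 3: $\mathbb EU_0(x)<0$ for every $\lambda$.* For $\theta\in\mathbb R^p$ and $Z\sim N(0,I_p)$, let
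$$A(\theta)=\mathbb Eh(\|\theta+Z\|^2),\qquad A_0(\theta)=\mathbb E\|\theta+Z\|^{-1}.$$
We must show that $A>0$. Let $\mathcal M=1+\theta'\nabla_\theta+\Delta_\theta$. Gaussian integration by parts and Step 2 give $\mathcal MA=\mathbb E[h+2xh']<0$. The same identity with $x^{-1/2}$ in place of $h$ gives $\mathcal MA_0=0$.

By (A.11), $A/A_0\to0$ at infinity. If $A\le0$ somewhere, then $A/A_0$ attains a global minimum $k$ at some point. At that point $A-kA_0$ has a minimum equal to zero, so $\mathcal M(A-kA_0)\ge0$ there. This contradicts $\mathcal MA<0$.

*Step 4: conclusion.* Fix $p\ge p_0$. By the first part of Lemma 1, the function $(1+\lambda)\mathbb EU_r(cx)$ extends continuously to the compact set
$$(r,\lambda,c)\in[0,1]\times[0,\infty]\times[\tfrac12,1],$$
with value $-q/(2c)$ at $\lambda=\infty$. Since $U_r$ is linear in $r$, Steps 2 and 3 show that this function is negative whenever $c=1$. By compactness there are $c<1$ and $c_1>0$ such that it is at most $-c_1$ for all $(r,\lambda)$.

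For this $c$ and all large $m$, Lemma 1 gives
$$\mathrm{RR}\le1-\frac{2c_1(1-\rho^2)}{m(1+\lambda)}<1$$
simultaneously at every parameter value.

Finally, $\sigma^2/\tau^2$ has finite prior mean, so OLS has finite Bayes risk. The posterior mean therefore has finite Bayes risk too, and it is the almost everywhere unique Bayes rule. The sampling distributions are mutually absolutely continuous, so it is admissible. ∎
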